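# The Largest Safe Group in Vertical Federated Feature Screening with Orthogonally Invariant Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical Federated Feature Screening (VFS) saves encrypted operations by testing whole groups of features before it examines single ones. The saving grows with the group size, but the signal condition behind VFS concerns single features only. We determine how large a group can be, in the worst case, before its standardized test loses a true feature. Consider $n$ cases, a comparable number of subsampled controls, sub-exponential features, and true features with marginal energy distance at least $n^{-\kappa}$, where $0<\kappa<1/2$. For the distance covariance used by VFS, a group size $g$ is safe if and only if $g<1/\kappa$. We then treat all orthogonally invariant statistics whose terms involve at most a fixed number $r$ of observations, with no smoothness assumption on the kernels. One example defeats all of them once $g>r/(2\kappa)+2r+2$. For even $r$, an explicit statistic is safe whenever $g<r/(2\kappa)-r/2+1$. Thus no invariant pairwise statistic improves the threshold of distance covariance by more than six features. At fixed degree, invariant screening of prespecified groups must decrypt a number of statistics linear in the number of features.

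## 1 Introduction

In vertical federated learning, one party holds the labels and another holds the features. Each screening statistic is evaluated on encrypted labels, transmitted, and decrypted. When the number of features $p$ is very large, it is therefore attractive to summarize many features by one statistic.

The VFS algorithm of Yin et al. [17] does this in its first stage. It divides the features into groups of size $s_0$, tests each group for dependence on the label, and discards the groups that show none. In the best case, the number of encrypted statistics falls from $p$ to $O(p/s_0+s_0)$. Their simulations use Euclidean distance covariance with a default of $s_0=100$.

Their theory gives screening consistency for single features and a null distribution for groups. It does not determine when a feature that is detectable alone remains detectable inside a group. This decides how large $s_0$ can be, and hence how much VFS can save.

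We answer the question under their marginal signal condition, which requires a signal of order $n^{-\kappa}$ when there are $n$ cases. We assume sub-exponential tails in each class, a fixed subsampling ratio, and a test that compares the statistic with its null mean and standard deviation. There are three contributions.

**Exact threshold for distance covariance.** Groups of size $g$ are safe exactly when $g<1/\kappa$. Above $1/\kappa$, there is a standardized true feature whose presence leaves the standardized law of the statistic asymptotically unchanged. All other features in this example are independent Gaussians.

**A limit for every orthogonally invariant statistic of fixed degree.** VFS permits other kernels, so one could try projection covariance, a tuned bandwidth, or higher-order terms. For even degree $r$, we show that the best orthogonally invariant statistic has largest safe group size $r/(2\kappa)+O(r)$. The impossibility result holds even if the kernel is chosen with knowledge of both class distributions.

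**Linear cost.** With these statistics and a prespecified partition, sure screening requires $\Omega(p)$ encrypted statistics. For distance covariance it requires at least $\kappa p$.

## 2 Related works

**Feature screening.** Sure screening originates with Fan and Lv [6]. Distance-based screening of grouped predictors appears in [11, 14], where the signal condition is imposed on the group itself. In VFS the groups are only a computational device, so a group signal has to be deduced from a marginal one. Huang et al. [8] supply the rare-event null distributions used by VFS.

**Kernel tests in high dimension.** Distance and kernel tests are known to lose power as the dimension diverges [3, 13, 18]. Rotational invariance causes a related limitation in regression [5]. The closest testing result is due to Yan and Zhang [16]. Under a factor model and regularity conditions, they show that smooth isotropic pairwise kernels have trivial power if the first $2(k-1)$ moments agree and $n=o(g^{2k-5/2})$. There the dimension $g$ grows polynomially with $n$. Our failures, at signal $n^{-\kappa}$, occur in bounded dimension and cover arbitrary square-integrable invariant kernels of any fixed degree.

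**Comparison of distances.** In fixed dimension, Gerber et al. [7] obtain sharp comparisons between energy distance and total variation for smooth densities. Carlier et al. [2] use perturbations along one direction to prove sharp bounds for sliced Wasserstein distances. Our positive results use the sliced form of energy distance [7, 15] and a spherical cap argument, which also appears in [19]. These works concern particular distances and do not constrain a whole class of statistics.

**Lower-bound methods.** Placing a moment-matched perturbation among Gaussian coordinates is an idea of the statistical query literature; see Diakonikolas et al. [4]. Our notion of degree is close to the samplewise degree of Brennan et al. [1]. The main new step is a smoothing inequality for Gram matrices that holds for every invariant kernel in fixed dimension (Lemma 2).

## 3 Methodology

### 3.1 Notations and background

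We condition on the sample sizes after subsampling. There are $n$ independent cases with law $P_1$ and $n_0$ independent controls with law $P_0$, both on $\mathbb R^p$. The laws and $p$ may depend on $n$. The set of true features is $\mathcal F$.

The energy distance of feature $j$ is

$$\mathcal E_j=2\mathrm E|X_j-Y_j|-\mathrm E|X_j-X_j'|-\mathrm E|Y_j-Y_j'|=2\int(F_{0,j}-F_{1,j})^2,$$

where $X,X'\sim P_0$ and $Y,Y'\sim P_1$ are independent, and $F_{l,j}$ are the marginal distribution functions [15].

Fix a group of $g$ features. Let $U_{a,b}[h]$ be the average of $h$ over all ordered choices of $a$ distinct controls and $b$ distinct cases, restricted to this group. A statistic has **degree at most $r$** if

$$T=\sum_{a+b\le r}U_{a,b}[h_{a,b}].\tag{1}$$

The kernels are Borel, may depend on $n$, and are square integrable when all arguments follow the control law. The statistic is **invariant** if each kernel is unchanged when the same orthogonal map of $\mathbb R^g$ is applied to all its arguments.

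With $\rho(x,y)=\|x-y\|$, the distance covariance statistic of [17] is

$$T_{\rm dcov}=4U_{1,1}[\rho]-2U_{2,0}[\rho]-2U_{0,2}[\rho].$$

It is invariant and has degree two. So are the projection covariance of [8] and the squared maximum mean discrepancy statistic for any radial kernel with deterministic bandwidth.

### 3.2 The group test

Write $\mathrm E_0$ and $\mathrm{sd}_0$ for the mean and standard deviation when the cases also follow $P_0$. For fixed $z>0$, the standardized test retains the group if

$$T>\mathrm E_0T+z\,\mathrm{sd}_0(T).\tag{2}$$

Let $T^\circ$ denote the statistic computed with cases from $P_0$. We call $T$ **blind** if $T$ and $T^\circ$ can be coupled so that

$$\mathrm E|T-T^\circ|\le o(1)\,\mathrm{sd}_0(T).$$

By the Markov and Cantelli inequalities, a blind statistic retains the group with probability at most $1/(1+z^2)+o(1)$. If its null law is asymptotically normal, the retention probability tends to the nominal level $1-\Phi(z)$. These conclusions also hold for an estimated cutoff within $o_P(\mathrm{sd}_0(T))$ of the one in (2).

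### 3.3 The constructions

Our examples use a finite difference at a small scale $\varepsilon$. For even $N$, put

$$\mu_\varepsilon=2^{-N}\sum_{i=0}^N\binom Ni\delta_{\varepsilon(i-N/2)},\qquad \nu_\varepsilon=2^{-N}\sum_{i=0}^N(-1)^i\binom Ni\delta_{\varepsilon(i-N/2)}.\tag{3}$$

For $0<\eta\le1$, the laws $\mu_\varepsilon$ and $\mu_\varepsilon+\eta\nu_\varepsilon$ share their first $N-1$ moments. Their energy distance is nevertheless of order $\eta^2\varepsilon$. An invariant kernel sees only the Gram matrix of its arguments. We show that each additional Gaussian coordinate reduces the effect of the perturbation on this matrix by another factor of $\varepsilon$.

For the positive results, let $V_u$ be the energy distance between the two empirical distributions projected on a unit vector $u$. For even $r$, define

$$L_r=\int V_u^{r/2}\,du,\tag{4}$$

where $du$ is the uniform probability measure on the sphere. Higher powers give more weight to the few directions in which a true feature is visible.

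## 4 Theoretical analysis of group screening

Fix $0<\kappa<1/2$. A sequence of problems is **admissible** if the following conditions hold for all large $n$, with positive constants independent of $n$.

(A1) **(Subsampling)** $c_1n\le n_0\le c_2n$.

(A2) **(Feature Distribution)** $P_l(|X_j|\ge t)\le c_3e^{-c_4t}$ for all $t>0$, all $j$, and $l=0,1$.

(A3) **(Marginal Signal)** $\mathcal E_j\ge n^{-\kappa}$ for $j\in\mathcal F$, and $\mathcal E_j=0$ otherwise.

Condition (A1) corresponds to a fixed subsampling ratio and places no limit on the original class imbalance. Conditions (A2) and (A3) imply conditions (C1) and (C4) of [17] for distance covariance. Their other two conditions restrict only the sample sizes and $p$. Our examples exist for every $p$ at least as large as the group.

A fixed group size is **safe** for $T$ if the test (2) retains a group containing a true feature with probability tending to one, for every admissible sequence and every $z>0$.

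### 4.1 Distance covariance

**Theorem 1 (Largest Safe Group for Distance Covariance).**

*(1) Exact threshold. A fixed size $g$ is safe for $T_{\rm dcov}$ if and only if $g<1/\kappa$. In that case the probability of discarding the group is $O(n^{-M})$ for every $M$, uniformly over problems with given constants in (A1) and (A2).*

*(2) Blindness. There is an admissible sequence with one true feature such that $T_{\rm dcov}$ is blind on every group of size $g>1/\kappa$ containing it, uniformly in $g$. The true feature has mean zero and variance one in both classes. The other features are independent standard Gaussians, independent of the true feature and the label.*

*(3) Bounded densities. For sizes $g>2/\kappa$, the true feature in (2) can be taken uniform on an interval among controls, with a case density uniformly within a factor $1+o(1)$ of the control density.*

Part (2) includes growing group sizes and every assignment to groups that is independent of the data. It shows that the bound on cumulative Stage 1 errors in Appendix C of [17] cannot follow from (C1)–(C4) alone. That bound needs a further assumption, such as a signal condition on the groups. Their results on single features and on null distributions are unaffected.

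### 4.2 General invariant statistics

**Theorem 2 (Largest Safe Group at Degree $r$).** *Fix an integer $r\ge1$.*

*(1) Impossibility. For any prespecified sequence of groups with sizes*

$$g>\frac r{2\kappa}+2r+2,$$

*there is an admissible sequence for which every invariant statistic of degree at most $r$ is blind. The $o(1)$ term is uniform over these statistics. The group contains two true features, all features have mean zero and variance one in both classes, and the irrelevant features are jointly independent of the label.*

*(2) Independent noise. If $g>r/\kappa+2r+2$, the irrelevant features in (1) can be taken to be independent standard Gaussians, independent of the true features and the label.*

*(3) Attainment. For even $r$, the statistic $L_r$ is invariant and has degree at most $r$. It is safe for every*

$$g<\frac r{2\kappa}-\frac r2+1.$$

Parts (1) and (3) have the same leading term as $\kappa\to0$. As an illustration, take $\kappa=1/4$. Distance covariance is then safe for at most three features, and no invariant pairwise statistic is safe for more than ten. A group of 100 features requires degree at least 25.

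**Corollary 1 (Number of Encrypted Statistics).** *Suppose Stage 1 starts from a deterministic partition and applies (2), with a fixed $z>0$, to invariant statistics of degree at most $r$. If it retains all true features with probability tending to one on every admissible sequence, then for large $n$ it evaluates at least*

$$\frac{p}{r/(2\kappa)+2r+2}$$

*statistics. With $T_{\rm dcov}$, it evaluates at least $\kappa p$.*

*Conversely, Stage 1 with $T_{\rm dcov}$ has this retention property if its initial groups have size less than $1/\kappa$, later groups are subsets of initial groups, and $|\mathcal F|$ is at most polynomial in $n$.*

Table 1: Worst-case group sizes under (A1)–(A3) for the test (2).

| Statistic | Safe if | Blind on some admissible sequence if |
|---|---|---|
| Distance covariance | $g<1/\kappa$ | $g>1/\kappa$ |
| Best invariant statistic of degree 2 | $g<1/\kappa$ | $g>1/\kappa+6$ |
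| Best invariant statistic of even degree $r$ | $g<r/(2\kappa)-r/2+1$ | $g>r/(2\kappa)+2r+2$ |

**Remark 1 (Role of Invariance).** Pooling alone does not cause the failure. Consider the sum of the marginal distance covariances, an aggregation advocated in [18]. In the example of Theorem 1(2), the true feature contributes a term with mean at least $2n^{-\kappa}$ and standard deviation $O(n^{-1/2})$. The other terms have total mean zero and standard deviation $O(\sqrt g/n)$, which is also the order of $\mathrm{sd}_0$. This statistic is not invariant, and it retains the group whenever $g=o(n^{2-2\kappa})$.

## 5 Conclusion

Under a marginal signal of order $n^{-\kappa}$, standardized invariant tests of fixed degree can safely pool only a bounded number of features. The threshold is $1/\kappa$ for distance covariance and $r/(2\kappa)+O(r)$ for the best statistic of even degree $r$. Larger savings with such tests require stronger signal assumptions, growing degree, or kernels that use the feature coordinates.

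These are worst-case results. The examples differ at fine scales, so they are consistent with the good performance reported in [17] on other signals. We have not determined the additive $O(r)$ term, and we do not treat kernels tuned on the sample.

## References

[1] M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.

[2] G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. arXiv:2510.16465.

[3] S. Chakraborty and X. Zhang. A new framework for distance and kernel-based metrics in high dimensions. arXiv:1909.13469.

[4] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[5] K. Donhauser, M. Wu, and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244.

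[6] J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society B, 70:849–911, 2008.

[7] P. R. Gerber, T. Jiang, Y. Polyanskiy, and R. Sun. Density estimation using the perceptron. arXiv:2312.17701.

[8] D. Huang, L. Wang, and L. Zhu. Do more observations bring more information in rare events? arXiv:2506.13671.

[9] M. Ledoux and M. Talagrand. Probability in Banach Spaces. Springer, 1991.

[10] A. J. Lee. U-Statistics: Theory and Practice. Marcel Dekker, 1990.

[11] R. Li, W. Zhong, and L. Zhu. Feature screening via distance correlation learning. Journal of the American Statistical Association, 107:1129–1139, 2012.

[12] R. J. Muirhead. Aspects of Multivariate Statistical Theory. Wiley, 1982.

[13] A. Ramdas, S. Reddi, B. Póczos, A. Singh, and L. Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. AAAI, 2015.

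[14] Y. Sang and X. Dang. Grouped feature screening for ultrahigh-dimensional classification via Gini distance correlation. Journal of Multivariate Analysis, 204:105360, 2024.

[15] G. Székely and M. Rizzo. Energy statistics: A class of statistics based on distances. Journal of Statistical Planning and Inference, 143:1249–1272, 2013.

[16] J. Yan and X. Zhang. Kernel two-sample tests in high dimension: Interplay between moment discrepancy and dimension-and-sample orders. arXiv:2201.00073.

[17] H. Yin, L. Wang, Y. Zhu, L. Zhu, and D. Huang. Vertical federated feature screening. NeurIPS, 2025.

[18] C. Zhu, X. Zhang, S. Yao, and X. Shao. Distance-based and RKHS-based dependence metrics in high dimension. Annals of Statistics, 48:3366–3394, 2020.

[19] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

## Appendix A: Proofs of the theorems

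Constants $c,C>0$ may depend on fixed parameters. They never depend on $n$, $\varepsilon$, $\eta$, or the kernel.

### A.1 Useful lemmas

The measures in (3) satisfy $|\nu_\varepsilon|=\mu_\varepsilon$. Since $\nu_\varepsilon$ is an $N$-th finite difference, it annihilates polynomials of degree less than $N$, and

$$\Big|\int f\,d\nu_\varepsilon\Big|\le\min\{\|f\|_\infty,\ \varepsilon^N\|f^{(N)}\|_\infty\}.\tag{5}$$

Suppose two laws differ by $\eta\,\alpha*\nu_\varepsilon$, where $\alpha$ is uniform on $\{-\omega,\omega\}$ and $\omega>N\varepsilon$. Between the two leftmost atoms, their distribution functions differ by $\eta2^{-N-1}$. Their energy distance therefore satisfies

$$\mathcal E\ge c\,\eta^2\varepsilon.\tag{6}$$

For a statistic (1), let $H$ be the same expression evaluated on $r$ controls followed by $r$ cases. Then $H$ has $m=2r$ arguments, is symmetric within each class, and satisfies $T=U_{r,r}[H]$. It is invariant if $T$ is.

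**Lemma 1 (Coupling).** *Let $T$ have degree at most $r$, and assume (A1). Suppose the laws of the group satisfy $P_1=P_0+\Delta$ with $|\Delta|\le\eta P_0$ and $\eta\le1$. Define*

$$D(H)=\int\Big|\int H(x_1,\dots,x_m)\,\Delta(dx_m)\Big|\,dP_0^{m-1}.$$

*Then $\mathrm{sd}_0(H)\le Cn^{r/2}\mathrm{sd}_0(T)$, and there is a coupling with*

$$\mathrm E|T-T^\circ|\le C\{\sqrt\eta\,\mathrm{sd}_0(T)+D(H)\}.$$

*The constants do not depend on the group size.*

*Proof.* Let $v_{ab}$ be the null variance of the completely degenerate Hoeffding component of $H$ with $a$ controls and $b$ cases. It vanishes if $a+b>r$. The variance formula for U-statistics [10] gives

$$\mathrm{Var}_0T=\sum_{1\le a+b\le r}\frac{\binom ra^2\binom rb^2v_{ab}}{\binom{n_0}a\binom nb}\ge cn^{-r}\sum_{1\le a+b\le r}\binom ra\binom rb v_{ab}=cn^{-r}\mathrm{Var}_0H.$$

For the coupling, use the same controls in both statistics. Take the cases from independent, maximally coupled pairs $(Y_i^\circ,Y_i)$ with marginals $P_0$ and $P_1$. Condition on the controls, and let $\bar H$ be the average of $H$ over its control arguments. For $0\le k\le r$, put

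$$h_k=\Big[\bigotimes_{i\le k}(\delta_{y_i}-P_0)\otimes P_0^{r-k}\Big]\bar H,\qquad \tilde h_k=\Big[\bigotimes_{i\le k}(\delta_{y_i}-P_1)\otimes P_0^{r-k}\Big]\bar H.$$

Write $U_k$ for the average over $k$ distinct cases. The Hoeffding identity is algebraic, so it holds on both samples:

$$T^\circ=\sum_k\binom rkU_k[h_k](Y^\circ),\qquad T=\sum_k\binom rkU_k[h_k](Y).$$

Define $\tilde T=\sum_k\binom rkU_k[\tilde h_k](Y)$.

Telescoping writes $h_k-\tilde h_k$ as $k$ terms, each of which integrates one case argument against $\Delta$. Since $P_1\le2P_0$, each term has expected absolute value at most $4^{k-1}D(H)$, after averaging over the controls as well. Hence

$$\mathrm E|T-\tilde T|\le CD(H).$$

On the mean-zero functions in $L^2(P_0)$, define $J_0f=f(Y^\circ_1)$ and $J_1f=f(Y_1)-P_1f$. Restricted to the event $Y_1\ne Y_1^\circ$, the laws of the two variables are $\Delta_-$ and $\Delta_+$. Both are at most $\eta P_0$, so

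$$\mathrm E\{f(Y_1)-f(Y_1^\circ)\}^2\le4\eta\|f\|_2^2.$$

Centering can only decrease the left side. Thus $\|J_1-J_0\|\le2\sqrt\eta$, $\|J_0\|\le1$, and $\|J_1\|\le3$. Telescoping again gives $\|J_1^{\otimes k}-J_0^{\otimes k}\|\le C\sqrt\eta$.

Now $\tilde h_k(Y)-h_k(Y^\circ)=(J_1^{\otimes k}-J_0^{\otimes k})h_k$ is a completely degenerate kernel of the coupled pairs. Orthogonality yields

$$\mathrm E\{(\tilde T-T^\circ)^2\mid\text{controls}\}\le C\eta\sum_{k\ge1}\frac{\binom rk^2}{\binom nk}\|h_k\|_2^2=C\eta\,\mathrm{Var}(T^\circ\mid\text{controls}).$$

Averaging over the controls gives $\mathrm E|\tilde T-T^\circ|\le C\sqrt\eta\,\mathrm{sd}_0(T)$. □

Let $\gamma_d$ be the standard Gaussian law on $\mathbb R^d$. Let $\beta$ be the centered Gaussian law with covariance $4I$ on the span $\mathcal U$ of the first $m$ coordinates.

**Lemma 2 (Smoothing of Gram Matrices).** *Let $d\ge m+2$, $N=4d$, and $0<\varepsilon\le1$. Let $H$ be an invariant Borel function on $(\mathbb R^{1+d})^m$. For a law $Q$, put*

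$$I_Q(H)=\int\Big|\int H(x_1,\dots,x_m)\,(\nu_\varepsilon\otimes\gamma_d)(dx_m)\Big|\,dQ^{m-1}.$$

*Whenever the norm on the right is finite, the following bounds hold with $C$ depending only on $d$ and $m$.*

*(1) If $Q=\frac12\mu_\varepsilon\otimes\gamma_d+\frac12\delta_0\otimes\beta$, then $I_Q(H)\le C\varepsilon^{d-m}\|H\|_{L^1(Q^m)}$.*

*(2) If $Q=\mu_\varepsilon\otimes\gamma_d$, then $I_Q(H)\le C\varepsilon^{(d-m)/2}\|H\|_{L^2(Q^m)}$.*

*Proof.* **Step 1. A density estimate.** Fix $1\le q\le m$. The Gram matrix of $q$ independent standard Gaussian vectors in dimension $d-m+q$ has the Wishart density [12]

$$f(S)=c(\det S)^ae^{-\operatorname{tr}S/2}\mathbf 1\{S\succ0\},\qquad a=\frac{d-m-1}2>0.$$

For $q$ independent $\mathcal N(0,4I_q)$ vectors, the density is

$$f_*(S)=c(\det S)^{-1/2}e^{-\operatorname{tr}S/8}\mathbf 1\{S\succ0\}.$$

For $S\succ0$, let $\lambda$ be its smallest eigenvalue. Both $\det S$ and $(\det S)/\lambda$ are at most $(1+\operatorname{tr}S)^q$. Since $(d-m)/2=a+1/2$, it follows that

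$$(1+1/\lambda)^{(d-m)/2}f(S)\le Cf_*(S).\tag{7}$$

Let $\xi\in\mathbb R^q$ have entries in the support of $\mu_\varepsilon$. The function $f(S-\xi\xi^\top)$ vanishes unless $S\succ0$. For $S\succ0$, the determinant lemma gives

$$f(S-\xi\xi^\top)=f(S)\,e^{\|\xi\|^2/2}\,(1-\xi^\top S^{-1}\xi)_+^a.$$

Both $\|\xi\|^2$ and $\xi^\top S^{-1}\xi$ are at most $t=mN^2\varepsilon^2(1+1/\lambda)$.

If $t\le1/2$, replace $e^{x/2}$ and $(1-y)^a$ by their Taylor polynomials of degree $d-1$. Their product changes by at most $Ct^d$. It becomes a polynomial of degree less than $N$ in $\xi_q$, which $\nu_\varepsilon$ annihilates. If $t>1/2$, the product is bounded by $C$. In both cases its integral against $\nu_\varepsilon$ is at most $C\min(1,t)^d$ in absolute value. Hence, for $0\le b\le d$,

$$\Big|\int f(S-\xi\xi^\top)\,\nu_\varepsilon(d\xi_q)\Big|\le C\varepsilon^{2b}(1+1/\lambda)^bf(S).\tag{8}$$

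**Step 2. Reduction to Gram matrices.** For (1), expand $Q^{m-1}$ into its mixture components and fix one of them. Let $\mathcal I$ consist of the index $m$ and the indices drawn from $\mu_\varepsilon\otimes\gamma_d$, and put $q=|\mathcal I|$. Condition on the other $m-q$ observations. Almost surely they span a subspace $\mathcal W\subseteq\mathcal U$ of dimension $m-q$.

For $i\in\mathcal I$, write $x_i=(\xi_i,w_i+v_i)$ with $w_i\in\mathcal W$ and $v_i\in\mathcal W^\perp\subseteq\mathbb R^d$. The $v_i$ are standard Gaussian in dimension $d-m+q$. Move the integral over $w_m$ outside the absolute value, and fix all the $w_i$.

The function $H$ is invariant under orthogonal maps that fix $\mathcal W$ pointwise. Therefore $H=h(S)$, where

$$S=(\xi_i\xi_j+\langle v_i,v_j\rangle)_{i,j\in\mathcal I}.$$

The Borel function $h$ depends only on the conditioned observations and the $w_i$.

Also fix $\xi_i$ for $i\ne m$. The inner integral over $(\xi_m,v_m)$ is unchanged by a common orthogonal map of the remaining $v_i$. Its sign is thus a function of their Gram matrix, and hence of $S$. Multiply by this sign and integrate over those $v_i$. The expected absolute value of the inner integral is then at most

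$$\int|h(S)|\,\Big|\int f(S-\xi\xi^\top)\,\nu_\varepsilon(d\xi_m)\Big|\,dS.\tag{9}$$

**Step 3. Comparison with $Q$.** By (7) and (8) with $b=(d-m)/2$, expression (9) is at most $C\varepsilon^{d-m}\int|h|f_*$.

The last integral is the conditional mean of $|H|$ when all $\xi_i=0$ and the $v_i$ are independent $\mathcal N(0,4I)$ vectors in the $q$-dimensional space $\mathcal U\cap\mathcal W^\perp$. On $\mathcal W$, the $\mathcal N(0,I)$ density is at most $2^m$ times the $\mathcal N(0,4I)$ density. Averaging over everything that was fixed therefore gives at most

$$C\varepsilon^{d-m}\int|H|\,d(\delta_0\otimes\beta)^m\le C\varepsilon^{d-m}\int|H|\,dQ^m.$$

This proves (1).

For (2), Step 2 applies with $q=m$ and $\mathcal W=\{0\}$. Use (8) with $b=(d-m)/4$, followed by Cauchy–Schwarz and (7). This bounds (9) by $C\varepsilon^{(d-m)/2}(\int h^2f)^{1/2}$. Finally,

$$\int h^2f=\int H^2\,d(\delta_0\otimes\gamma_d)^m\le C\int H^2\,dQ^m,$$

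because $\mu_\varepsilon(\{0\})\ge2^{-N}$. □

**Lemma 3 (Power of the Sliced Statistic).** *Assume (A1)–(A3). Let $r$ be even, and let $g$ be fixed with*

$$\zeta=\frac12-\frac{\kappa(r/2+g-1)}r>0.$$

*Then $\mathrm E_0L_r^2\le Cn^{-r}$. If the group contains a true feature, then $L_r\ge cn^{-r/2+r\zeta}$ with probability $1-O(n^{-M})$ for every $M$.*

*Proof.* Let $\mathcal E(u)$ be the population energy distance in direction $u$. Its expression through expected distances, together with (A2), shows that it is $C$-Lipschitz in $u$. It is at least $n^{-\kappa}$ in one coordinate direction. It is therefore at least $n^{-\kappa}/2$ on a cap of measure at least $cn^{-\kappa(g-1)}$. Thus

$$\Big(\int\mathcal E(u)^{r/2}du\Big)^{1/r}\ge cn^{-1/2+\zeta}.\tag{10}$$

We use the Marcinkiewicz–Zygmund inequality in a Hilbert space [9]. For independent, identically distributed centered elements and $k\ge2$, it states that

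$$\mathrm E\Big\|\frac1n\sum_{i=1}^nW_i\Big\|^k\le C_kn^{-k/2}\,\mathrm E\|W_1\|^k.$$

In each class, apply it in $L^2(\mathbb R)$ to the centered functions $t\mapsto\mathbf 1\{\langle u,X_i\rangle\le t\}$. By Jensen's inequality, their squared norms are at most $\|X_i\|+\mathrm E\|X_i\|$, which has bounded moments of every order. The triangle inequality in $L^2(\mathbb R)$ then gives

$$\mathrm E\big|V_u^{1/2}-\mathcal E(u)^{1/2}\big|^k\le C_kn^{-k/2}$$

uniformly in $u$.

Put $R=(\int|V_u^{1/2}-\mathcal E(u)^{1/2}|^rdu)^{1/r}$. Jensen's inequality gives $\mathrm ER^k\le C_kn^{-k/2}$ for $k\ge r$. Under the null, $L_r=R^r$, which proves the first claim.

With a true feature, (10) and Minkowski's inequality give $L_r^{1/r}\ge cn^{-1/2+\zeta}-R$. Markov's inequality with $k\ge\max(r,M/\zeta)$ proves the second claim. □

### A.2 Proof of Theorem 1

**Safety below the threshold.** Let $a_g=\int|u_1|\,du$, so that $\int|\langle u,x\rangle|\,du=a_g\|x\|$. Comparing the U- and V-statistics gives

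$$T_{\rm dcov}=\frac2{a_g}L_2-\frac2{n_0}U_{2,0}[\rho]-\frac2nU_{0,2}[\rho].$$

By (A2), the last two terms have $k$-th moments $O(n^{-k})$ for every $k$. If $g<1/\kappa$, Lemma 3 applies with $\zeta=(1-\kappa g)/2$. The cutoff in (2) is then $O(1/n)$, whereas $T_{\rm dcov}\ge cn^{-1+2\zeta}$ with probability $1-O(n^{-M})$.

**A bound for larger groups.** Fix an integer $g_*\ge2$ and an even $N>g_*$. Suppose the true feature has class laws $\pi_0,\pi_1$ on $[-2,2]$ with

$$\pi_1-\pi_0=\eta\,\alpha*\nu_\varepsilon,\qquad|\pi_1-\pi_0|\le\eta\pi_0,$$

where $\alpha$ is a positive measure of mass at most one. Let the other features be independent standard Gaussians. We claim that, uniformly over $g\ge g_*$,

$$\mathrm E|T_{\rm dcov}-T_{\rm dcov}^\circ|\le C(\sqrt\eta+n\varepsilon^{g_*})\,\mathrm{sd}_0(T_{\rm dcov}).\tag{11}$$

Here $\Delta=(\pi_1-\pi_0)\otimes\gamma_{g-1}$ has total mass zero. Use the representation

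$$\|x\|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t\|x\|^2})\,t^{-3/2}dt.$$

The integral $\int e^{-t\|x-y\|^2}\Delta(dy)$ factors over the coordinates. By (5), the true coordinate contributes at most $C\min\{1,(t\varepsilon^2)^{N/2}\}$ in absolute value. The Gaussian coordinates contribute at most $(1+2t)^{-(g-1)/2}\le t^{-(g_*-1)/2}$. Hence

$$\sup_x\Big|\int\|x-y\|\,\Delta(dy)\Big|\le C\int_0^\infty\min\{1,(t\varepsilon^2)^{N/2}\}\,t^{-g_*/2-1}dt\le C\varepsilon^{g_*}.$$

The kernel of $T_{\rm dcov}$ is

$$H=\sum_{i,j=1}^2\|x_i-y_j\|-2\|x_1-x_2\|-2\|y_1-y_2\|.$$

Terms that do not involve $y_2$ integrate to zero against $\Delta$, so $D(H)\le C\varepsilon^{g_*}$.

It remains to bound $\mathrm{sd}_0(H)$ from below. Put $\ell=g-1$. Let $Z_1,Z_2$ be the Gaussian parts of $y_1,y_2$, and put $\psi=\langle Z_1,Z_2\rangle$. Then $\mathrm E\psi=0$ and $\mathrm E\psi^2=\ell$, and $\psi$ is uncorrelated with every term of $H$ except the last.

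The variables $\chi=\|Z_1-Z_2\|^2/2$ and $\chi'=\|Z_1+Z_2\|^2/2$ are independent chi-squared variables with $\ell$ degrees of freedom, and $\psi=(\chi'-\chi)/2$. Let $w\in[-4,4]$ be the difference between the true coordinates of $y_1$ and $y_2$. Integration by parts gives

$$\mathrm{Cov}_0(H,\psi)=\mathrm E\big\{(\chi-\ell)\sqrt{w^2+2\chi}\big\}=2\,\mathrm E\frac{\chi}{\sqrt{w^2+2\chi}}\ge c\sqrt\ell.$$

The last step uses $\Pr(\chi\ge\ell/2)\ge1/12$, from the Paley–Zygmund inequality. Thus $\mathrm{sd}_0(H)\ge c$. Lemma 1 now gives $\mathrm{sd}_0(T_{\rm dcov})\ge c/n$, and then (11).

**Part (2).** Take $g_*=\lfloor1/\kappa\rfloor+1$. Choose $\tau>0$ with $(\kappa-2\tau)g_*>1$, and set

$$\eta=n^{-\tau},\qquad\varepsilon=Kn^{-\kappa+2\tau}.\tag{12}$$

Let $\alpha$ be uniform on $\{\pm(1-N\varepsilon^2/4)^{1/2}\}$. Put $\pi_0=\alpha*\mu_\varepsilon$ and $\pi_1=\alpha*(\mu_\varepsilon+\eta\nu_\varepsilon)$.

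For large $n$, both laws are supported on $[-2,2]$ and have mean zero and variance one. By (6), condition (A3) holds if the constant $K$ is large enough. The factor in (11) tends to zero, so the statistic is blind.

**The boundary case.** If $g=1/\kappa$ is an integer, use the same laws with $g_*=g$ and $\tau=0$. Then (11) gives $\mathrm E|T-\mathrm E_0T|\le C\,\mathrm{sd}_0(T)$. The retention probability is at most $C/z$, which is below $1/2$ for large $z$. This size is therefore not safe, and part (1) is complete.

**Part (3).** Take $g_*=\lfloor2/\kappa\rfloor+1$ and $\tau>0$ with $(\kappa/2-\tau)g_*>1$. Let $\eta=n^{-\tau}$, and let $\pi_0$ be uniform on $[-\sqrt3,\sqrt3]$. Divide this interval into equal cells of length $(N+1)\varepsilon$, where

$$Kn^{-\kappa/2+\tau}\le\varepsilon\le2Kn^{-\kappa/2+\tau}.$$

Let $\alpha$ be $\pi_0$ restricted to the central subinterval of length $\varepsilon$ in every cell. Put $\pi_1=\pi_0+\eta\,\alpha*\nu_\varepsilon$. Then $|\pi_1-\pi_0|\le\eta\pi_0$, and the first two moments agree.

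The difference of the distribution functions vanishes at the left end of each cell. It has slope $c\eta$ over the next length $\varepsilon$. Summing over the cells gives energy distance at least $c\eta^2\varepsilon^2$, so (A3) holds for large $K$. Blindness follows from (11). □

### A.3 Proof of Theorem 2

**Part (1).** Put $m=2r$, $d=\lfloor r/(2\kappa)\rfloor+m+1$, and $N=4d$. Then $g\ge d+2$, $d\ge m+2$, and $\kappa(d-m)>r/2$. Choose $\tau>0$ with $(\kappa-2\tau)(d-m)>r/2$, and define $\eta,\varepsilon$ by (12).

Let $Q$ be the law in Lemma 2(1). Draw $(\xi,Z)$ from $Q$ for controls and from $Q+\frac\eta2\nu_\varepsilon\otimes\gamma_d$ for cases. The perturbation is bounded in absolute value by $\eta Q$. The law of $Z$ and the first two moments of $\xi$ are the same in both classes.

Every real symmetric matrix is orthogonally similar to one with constant diagonal. We can therefore choose an orthogonal matrix $O$ such that all coordinates of $OZ$ have a common variance $\sigma^2>0$, which does not depend on $n$. Let $B$ be independent of $(\xi,Z)$ and uniform on $\{\pm(\sigma^2-\mathrm E\xi^2/2)^{1/2}\}$. Assign to $d+2$ features of the group the values

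$$\sigma^{-1}\big(B+\xi/\sqrt2,\ B-\xi/\sqrt2,\ OZ\big).\tag{13}$$

Let all remaining features be independent standard Gaussians.

Every feature has mean zero and variance one in both classes, and (A2) holds. The features other than the first two have the same joint law in both classes. By (6) and the symmetry of $\nu_\varepsilon$, each of the first two has energy distance at least $c\eta^2\varepsilon$. Thus (A3) holds for large $K$.

Up to the factor $\sigma^{-1}$, the vector (13) is an orthogonal image of $(\sqrt2B,\xi,Z)$. Fix $B$ and the remaining features in all $m$ arguments of $H$. Then $H-\mathrm E_0H$ is an invariant function of the vectors $(\xi_i,Z_i)$. Subtracting the constant does not change $D(H)$, since the perturbation has mass zero. Applying Lemma 2(1) and averaging over the fixed variables gives

$$D(H)\le C\varepsilon^{d-m}\,\mathrm E_0|H-\mathrm E_0H|\le C\varepsilon^{d-m}\,\mathrm{sd}_0(H).$$

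By Lemma 1,

$$\mathrm E|T-T^\circ|\le C\big(\sqrt\eta+n^{r/2}\varepsilon^{d-m}\big)\,\mathrm{sd}_0(T).$$

The factor on the right tends to zero and depends on neither $T$ nor $g$.

**Part (2).** Take $d=\lfloor r/\kappa\rfloor+m+1$ and $\tau>0$ with $(\kappa-2\tau)(d-m)>r$. Repeat the construction with $Q=\mu_\varepsilon\otimes\gamma_d$, $O=I$, and $\sigma=1$. In both classes, $Z$ is now standard Gaussian and independent of $(\xi,B)$.

Lemma 2(2) and Jensen's inequality give $D(H)\le C\varepsilon^{(d-m)/2}\mathrm{sd}_0(H)$. Since $n^{r/2}\varepsilon^{(d-m)/2}\to0$, Lemma 1 again gives blindness.

**Part (3).** Give weight $w_i=1/n$ to each case and $w_i=-1/n_0$ to each control. Then

$$V_u=-\sum_{i,j}w_iw_j|\langle u,x_i-x_j\rangle|.$$

Expand the power in (4) and integrate over $u$. Each term is an invariant function of at most $r$ distinct observations, with polynomial growth. Collecting terms by their pattern of classes and repeated indices puts $L_r$ in the form (1).

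The stated bound on $g$ is equivalent to $\zeta>0$ in Lemma 3. By that lemma, the cutoff in (2) is $O(n^{-r/2})$, while $L_r\ge cn^{-r/2+r\zeta}$ with probability tending to one. □

### A.4 Proof of Corollary 1

Suppose that, for infinitely many $n$, some initial group has more than $r/(2\kappa)+2r+2$ features. Apply Theorem 2(1) to that group. Along this subsequence, its true features are discarded in the first round with probability at least $z^2/(1+z^2)-o(1)$. This contradicts the retention property.

All initial groups therefore eventually have at most $r/(2\kappa)+2r+2$ features, which gives the first bound. Theorem 1(2) gives the bound $\kappa p$ in the same way.

For the converse, each true feature lies in at most $2^{1/\kappa}$ subsets of its initial group. By Theorem 1(1) and a union bound, the probability that any such subset fails its test is $O(|\mathcal F|n^{-M})$ for every $M$. This tends to zero when $|\mathcal F|$ is polynomial in $n$. □
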